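# Trading Local for Global Width in Permutation-Invariant Labeling of Entities and Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeling the objects in a scene, and the relations between them, requires context. The permutation-invariant architecture of Herzig et al. (2018) gathers context in two stages: every node sums messages of width $L$, and the nodes are then pooled into a global vector of width $W$. We ask how small these widths can be. Our setting has $n$ nodes with features in $[0,1]^d$, no independent edge features, and continuous components of unrestricted size. The read-out sees the global vector and the message sums of the nodes being labeled.

We prove that to approximate uniformly every continuous labeling of $r$-tuples of nodes by $c$ scores, the least global width is of order $\min\{nd,\ dt+ct^r\}$, where $t=nd/(L+d)$. This holds whenever $4r(2L+d)\le(n-2)d$, with constants depending only on $r\ge1$. For fixed $d$ and $c$, the optimal width of one block is therefore $\Theta(n^{1/2})$ for entities and $\Theta(n^{2/3})$ for relations. The best previous guarantee we know of is linear in $n$.

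## 1 Introduction

A scene graph assigns a label to each entity in an image and to each pair of entities. Any one of these labels may depend on the whole scene, but none should depend on the order in which the entities are listed. Herzig et al. (2018) called this requirement graph-permutation invariance (GPI). They showed that, when node features identify the nodes, every GPI function can be written with two nested sums.

Their proof uses a perfect hash with $L\ge n$ buckets to copy the entire input into a global vector of width $W=L^2$. Later work on set functions made such encodings continuous and reduced their width to $2nd+1$ (Amir et al., 2023; Dym & Gortler, 2025). This approach can gain little more, since a continuous code that determines $n$ points of $\mathbb R^d$ needs $nd$ coordinates.

However, the global vector is not the only source of context. Each node also holds its own message sum, and the scene-graph model of Herzig et al. predicts a relation from the representations of its two entities. How much can these local vectors relieve the global one?

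We answer this question up to constant factors, for uniform approximation with continuous components and without independent edge features. The upper bound gives each node its own hash function. A narrow continuous hash must fail on some inputs, but we arrange that on any one input it fails for only $O(nd/L)$ distinct nodes. The global vector then needs to carry only the labels of tuples formed by those nodes. The lower bound uses a labeling based on polynomial division to show that no block does substantially better.

In this setting, our contributions are: a) A universal block of width $O(n^{1/2})$ for entities and $O(n^{2/3})$ for relations, for fixed feature and label dimensions. b) A matching lower bound on the trade-off between $L$ and $W$, including its dependence on both dimensions. It holds even when every component is tailored to the target. c) A proof that a single scene-level score behaves differently: for fixed $d\ge2$, the global width it needs falls from $\Omega(n/\log n)$ to $1$ as $L$ goes from $d-1$ to $2d+2$.

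## 2 Pooling Bottlenecks

Let $K=[0,1]^d$. For $z=(z_1,\dots,z_n)\in K^n$, write $[z]$ for the multiset of its entries. These multisets form a compact metric space $\mathcal M$. Unless marked otherwise, $|\cdot|$ is the maximum norm, and $\mathbb S^A$ is the unit sphere of that norm in $\mathbb R^{A+1}$. We write $x_+=\max\{x,0\}$ and $(q)_r=q(q-1)\cdots(q-r+1)$.

The usual route to universality is to make the pooled vector injective.

**Fact 1** (Amir et al., 2023; Dym & Gortler, 2025). *There is a continuous $\alpha:K\to\mathbb R^{2nd+1}$ such that $[z]\mapsto\sum_i\alpha(z_i)$ is injective on $\mathcal M$.*

Results of this type rest on counting dimensions. We will use the following standard form of the argument.

**Fact 2.** *For each point $x$ of a smooth $N$-dimensional manifold, impose a fixed number $N'>N$ of independent affine conditions, smooth in $x$, on a vector $h$ in a finite-dimensional space. Then for almost every $h$ there is no $x$ at which all the conditions hold.*

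Indeed, the solutions $(x,h)$ form a manifold of smaller dimension than the space of vectors $h$, so their projection has measure zero.

Lower bounds for pooling rest on theorems of Borsuk–Ulam type. Recall that every continuous section of a real vector bundle with nonzero top Stiefel–Whitney class has a zero (Milnor & Stasheff, 1974). We need the following consequence (cf. Fadell & Husseini, 1988).

**Fact 3.** *Consider $A+B$ continuous real functions of $(\omega,u)\in\mathbb S^A\times\mathbb S^B$. Suppose that $A$ of them are odd in $\omega$ and even in $u$. Suppose that each of the other $B$ is odd in $u$, and either even or odd in $\omega$. Then the functions have a common zero.*

These functions form a section of a sum of line bundles over $\mathbb{RP}^A\times\mathbb{RP}^B$. For some $j$, its top class is $a^Ab^{B-j}(a+b)^j=a^Ab^B$, which is nonzero in $\mathbb F_2[a,b]/(a^{A+1},b^{B+1})$.

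## 3 Labeling with Local and Global Context

We begin with notation. A *tuple* $\mathbf k=(k_1,\dots,k_r)$ is a list of $r$ distinct node indices, and $z_{\mathbf k}=(z_{k_1},\dots,z_{k_r})$. Entities correspond to $r=1$ and relations to $r=2$. A permutation $\sigma$ acts on inputs by $\sigma(z)_i=z_{\sigma(i)}$. Different nodes may have equal features.

**Definition 1.** A *labeling* of arity $r$ with $c$ scores is a family of continuous maps $F_{\mathbf k}:K^n\to\mathbb R^c$, one for each tuple, such that $F_{\mathbf k}(\sigma(z))=F_{\sigma(\mathbf k)}(z)$ for all $\sigma$ and $z$.

The labelings are exactly the families of the form
$$F_{\mathbf k}(z)=f(z_{\mathbf k},[z]),\qquad f:K^r\times\mathcal M\to\mathbb R^c\ \text{ continuous}. \tag{1}$$
Every such family is clearly a labeling. Conversely, $z\mapsto((z_1,\dots,z_r),[z])$ is a quotient map onto its compact image, and $F_{(1,\dots,r)}$ is constant on its fibers. This defines a continuous $f$ on the image, which Tietze's theorem extends.

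**Definition 2.** A *block* of widths $(L,W)$ consists of continuous functions $\phi,\alpha,\rho$. It computes
$$s_i=\sum_{j\ne i}\phi(z_i,z_j)\in\mathbb R^L,\qquad g=\sum_{i=1}^n\alpha(z_i,s_i)\in\mathbb R^W,\qquad \hat F_{\mathbf k}=\rho(z_{\mathbf k},s_{k_1},\dots,s_{k_r},g).$$
Its *error* on $F$ is $\max_{z,\mathbf k}|\hat F_{\mathbf k}(z)-F_{\mathbf k}(z)|$. The pair $(L,W)$ is *universal* if every labeling admits blocks of these widths with arbitrarily small error. We write $W^*(L)$ for the least $W$ such that $(L,W)$ is universal.

All three functions may depend on the labeling and on the desired accuracy. Universality is preserved when either width increases. The read-out in Theorem 1 of Herzig et al. is the special case in which $r=1$ and $\rho$ ignores $s_k$.

Fact 1 gives $W^*(L)\le2nd+1$ for all $L$. By compactness, $[z]$ is a continuous function of an injective sum, so $\rho$ can evaluate Eq. 1.

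### 3.1 Characterizing the Universal Widths

In the following theorem, $J$ and $q$ can be read as the number of nodes that a worst-case input leaves uninformed. The global vector pays $d$ coordinates to address each such node, and $c$ coordinates for each tuple of them.

**Theorem 1.** *Let $d,c\ge1$, $1\le r\le n$ and $L,W\ge0$ be integers.*

*(a) Let $R\ge1$ be an integer and $J=\lfloor nd/R\rfloor$. If $L\ge2R+2d+2$ and $W\ge dJ+cJ^r$, then $(L,W)$ is universal.*

*(b) Let $q\ge r$ be an integer such that*
$$W<dq+c\,(q)_r\qquad\text{and}\qquad 3W+2q(2L+d)\le(n-2)d. \tag{2}$$
*Then there is a labeling with scores in $[-1,1]$ on which every block of widths $(L,W)$ has error at least $1$.*

*(c) If $4r(2L+d)\le(n-2)d$ and $t=nd/(L+d)$, then*
$$W^*(L)=\Theta\big(\min\{nd,\ dt+ct^r\}\big),$$
*with constants depending only on $r$.*

In case (b), no block has smaller error than the constant prediction $0$.

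**Proof.** We first prove (a), in five steps. Both $\alpha$ and $\rho$ receive $z_i$ along with $s_i$, so they can add the term $\phi(z_i,z_i)$ themselves. In these steps we therefore let $s_i$ be the sum over all $j$.

**Step 1: grids that depend on the node.** Fix $R\ge1$ and $\delta>0$. Given polynomials $h_1,\dots,h_R$ on $\mathbb R^d$, a node with feature $x$ uses $R$ cubical grids of mesh $\delta$. Grid $\ell$ is shifted by $h_\ell(x)$ in every coordinate. Define
$$m_\ell(x,y)=\min_{1\le a\le d}\operatorname{dist}\big(y_a-h_\ell(x),\ \delta\mathbb Z\big),\qquad \mu_i(z)=\max_\ell\ \min_j\ m_\ell(z_i,z_j).$$
These functions are continuous. Call the feature $z_i$ *blocked* if $\mu_i(z)=0$, that is, if each of its grids has some node on a cell boundary.

We claim that the $h_\ell$ can be chosen, with $|h_\ell|\le\delta$ on $K$, so that
$$\text{an input with $m$ distinct features has at most $md/R$ distinct blocked features.} \tag{3}$$

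Let the $h_\ell$ range over polynomials of degree less than $n$. These can take arbitrary values at any $n$ distinct points. Suppose that an input has distinct features $x_1,\dots,x_m$, of which the first $b$ are blocked, with $bR>md$. Then for every $i\le b$ and $\ell\le R$ there are $j\le m$, $a\le d$ and $N\in\mathbb Z$ with
$$h_\ell(x_i)=x_{j,a}-N\delta .$$
Fix $m$, $b$ and all the triples $(j,a,N)$. We obtain $bR$ independent affine conditions on $h$, with a parameter $(x_1,\dots,x_m)$ in a manifold of dimension $md$. By Fact 2, almost no $h$ satisfies them at any parameter. There are countably many choices of $m$, $b$ and the triples, so almost every $h$ satisfies (3). Choose such an $h$ close to zero.

**Step 2: an unblocked node learns the input.** Fix $\gamma>0$. We construct messages of width $2R$, finitely many continuous weights $\theta_\nu:\mathbb R^{2R}\to[0,\infty)$, and reference inputs $z^\nu\in K^n$. For every input $z$ and node $i$, they will satisfy:

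- **(P1)** If $\theta_\nu(s_i)>0$, then $z$ is within $3\delta$ of a permutation of $z^\nu$.
- **(P2)** If $\mu_i(z)\ge\gamma$, then $\sum_\nu\theta_\nu(s_i)\ge1$.
- **(P3)** $\sum_\nu\theta_\nu(s_i)\le R$.

The cell index $(\lfloor(y_a-h_\ell(x))/\delta\rfloor)_{a\le d}$ takes finitely many values for $x,y\in K$. Number these values $0,1,2,\dots$, and let $\iota_\ell(x,y)$ be the resulting number. Grid $\ell$ contributes two message coordinates:
$$\phi'_\ell=\min\{1,\,2m_\ell/\gamma\}\,(n+1)^{\iota_\ell},\qquad \phi''_\ell=(2-2m_\ell/\gamma)_+ .$$
Both are continuous, since $\iota_\ell$ is bounded and is locally constant where $m_\ell>0$.

Let $s'_\ell$ and $s''_\ell$ be their sums at a node. If $s''_\ell<1$, then every summand has $m_\ell>\gamma/2$. In that case $s'_\ell$ is an integer, and its digits in base $n+1$ are the numbers of nodes in the cells.

Let $\nu$ range over the pairs $(\ell,N)$ for which $s''_\ell<1$ and $s'_\ell=N$ at some node of some input. Let $z^\nu$ be one such input, and put
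$$\theta_\nu=(1-s''_\ell)_+\,\big(1-|s'_\ell-N|\big)_+ .$$
If $\theta_\nu(s_i)>0$, then $s'_\ell$ is an integer and hence equals $N$. Thus $z$ and $z^\nu$ have the same cell counts. Two points with the same cell index are within $3\delta$ of each other, even if the shifts differ, because $|h_\ell|\le\delta$. This proves (P1).

For each $\ell$, at most one weight is positive, and that weight is at most $1$. This proves (P3). Finally, $\mu_i(z)\ge\gamma$ gives $s''_\ell=0$ for some $\ell$, so some weight equals $1$. This proves (P2).

**Step 3: the global vector can approximate any invariant map.** Let $\Sigma:\mathcal M\to\mathbb R^W$ be continuous and let $\varepsilon'>0$. We claim that there are messages of width $2d+2$, a function $\alpha$ into $\mathbb R^W$, and a continuous $\Lambda$ with
$$|\Lambda(g)-\Sigma([z])|\le2\varepsilon'\quad\text{for all }z. \tag{4}$$

Choose $\delta$ so that $\Sigma$ changes by at most $\varepsilon'$ between inputs at distance at most $3\delta$. Apply Step 1 with $d+1$ grids. By (3), every input has an unblocked node. By compactness, $\max_i\mu_i(z)\ge\gamma$ for some $\gamma>0$ and all $z$.

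Apply Step 2 with this $\gamma$, and define coordinatewise
$$\alpha(z_i,s_i)=\sum_\nu\theta_\nu(s_i)\exp\big(\lambda\,\Sigma([z^\nu])\big).$$
By (P2) and (P3), the total weight $\sum_{i,\nu}\theta_\nu(s_i)$ lies in $[1,n(d+1)]$. By (P1), $\lambda^{-1}\log g$ is therefore within $\varepsilon'+\lambda^{-1}\log(n(d+1))$ of $\Sigma([z])$. Take $\lambda$ large, and let $\Lambda$ be a continuous function that agrees with $\lambda^{-1}\log$ on the compact range of $g$. This gives (4).

**Step 4: a short table for any $J$ nodes.** From now on, $R$ and $J$ are as in (a), and we may assume $W=dJ+cJ^r$. We claim that there are continuous $\psi_1,\dots,\psi_W:K^r\to\mathbb R^c$ with the following property. For every $Y\subset K$ of size at most $J$, each function $Y^r\to\mathbb R^c$ is the restriction of some
$$\psi_\beta=\sum_e\beta_e\psi_e,\qquad\beta\in\mathbb R^W .$$

For $J=0$ this is vacuous, with $\psi_\beta=0$. Otherwise it suffices to treat sets of size exactly $J$. Let the $\psi_e$ range over polynomial maps of degree less than $J^r$, which can take arbitrary values on $Y^r$.

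The property fails at $Y$ only if some unit vector in $\mathbb R^{cJ^r}$ is orthogonal to every restriction $\psi_e|_{Y^r}$. These are $W$ independent linear conditions on $(\psi_1,\dots,\psi_W)$. The ordered set $Y$ and the Euclidean unit vector range over a manifold of dimension $dJ+cJ^r-1<W$. Fact 2 proves the claim.

**Step 5: assembling the block.** Let $F$ be a labeling, written as in Eq. 1, and let $\varepsilon>0$. Choose $\delta$ so that $|f(x,[z])-f(x,[z'])|\le\varepsilon$ whenever $|z-z'|\le3\delta$. Take $R$ grids from Step 1, and put $M_{\mathbf k}(z)=\max_{a\le r}\mu_{k_a}(z)$.

For $\beta\in\mathbb R^W$, let $U_\beta$ be the set of inputs at which every tuple satisfies
$$M_{\mathbf k}(z)>0\qquad\text{or}\qquad|\psi_\beta(z_{\mathbf k})-F_{\mathbf k}(z)|<\varepsilon .$$
These sets are open and invariant under permutations. They also cover $K^n$. Indeed, the blocked features of $z$ form a set $Y$ of size at most $J$ by (3), and Step 4 gives a $\psi_\beta$ that equals $f(\cdot,[z])$ on $Y^r$.

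Take a finite subcover and a subordinate partition of unity $(\pi_\beta)$ on $\mathcal M$. Define $\Sigma=\sum_\beta\pi_\beta\,\beta$. Since $\psi_\beta$ is linear in $\beta$, we have
$$|\psi_{\Sigma([z])}(z_{\mathbf k})-F_{\mathbf k}(z)|<\varepsilon \tag{5}$$
whenever $M_{\mathbf k}(z)=0$. The pairs $(z,\mathbf k)$ that violate (5) form a compact set on which $M_{\mathbf k}(z)$ is positive. Hence there is $\gamma>0$ such that (5) holds whenever $M_{\mathbf k}(z)<\gamma$.

Use $2R$ message coordinates for Step 2, with these grids and this $\gamma$. Below, $\theta_\nu$ and $z^\nu$ refer to these coordinates. Use another $2d+2$ coordinates, with their own grids, to apply Step 3 to $\Sigma$. Take $\varepsilon'$ so small that $\psi_{\Lambda(g)}$ is uniformly within $\varepsilon$ of $\psi_{\Sigma([z])}$.

Put $T=\sum_{a\le r}\sum_\nu\theta_\nu(s_{k_a})$, and define
$$\rho=\frac{\sum_{a\le r}\sum_\nu\theta_\nu(s_{k_a})\,f(z_{\mathbf k},[z^\nu])\;+\;(1-T)_+\,\psi_{\Lambda(g)}(z_{\mathbf k})}{T+(1-T)_+}.$$
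The denominator is at least $1$, so $\rho$ is continuous and is a convex combination of predictions. By (P1), each prediction $f(z_{\mathbf k},[z^\nu])$ with positive weight is within $\varepsilon$ of $F_{\mathbf k}(z)$. If the last prediction has positive weight, then $T<1$, and so $M_{\mathbf k}(z)<\gamma$ by (P2). By (5), that prediction is within $2\varepsilon$ of $F_{\mathbf k}(z)$. The block thus has error at most $2\varepsilon$, which proves (a).

We turn to (b). The labels will be determined by a polynomial $\omega$. The input stores a polynomial $u$ and the product $\omega u$ on separate nodes, so the labels depend on a quotient. Negating both $\omega$ and $u$ reverses the labels and leaves the product unchanged. We find a pair $(\omega,u)$ for which the block does not notice this change.

**The inputs.** Put $D=W+2qL$, and let $\omega\in\mathbb S^W$ and $u\in\mathbb S^D$. Reading vectors as coefficient lists of polynomials, let $v=\omega u\in\mathbb R^{W+D+1}$.

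By the first inequality in (2), we can pad $\omega$ with zeros and split it into two kinds of pieces:

- a vector $\omega'_k\in\mathbb R^d$ for each $k\le q$;
- a vector $\omega''_\kappa\in\mathbb R^c$ for each list $\kappa$ of $r$ distinct elements of $\{1,\dots,q\}$.

Fix $n-q$ disjoint closed cubes in $K$. Call the first $q$ of them $Q_1,\dots,Q_q$, with centers $p_1,\dots,p_q$. The input $z(\omega,u)$ has two nodes in each $Q_k$ and one node in every other cube:

- The two *probes* in $Q_k$ lie at $p_k\pm\eta\,\omega'_k$.
- There are $\lceil(D+1)/d\rceil$ *$u$-nodes*. Their displacements from the centers of their cubes list the coordinates of $\eta u$, padded with zeros. Denote their positions by $x_j(u)$.
- There are $\lceil(W+D+1)/d\rceil$ nodes that store $\eta v$ in the same way.
- All remaining nodes lie at the centers of their cubes.

The constant $\eta>0$ is small enough that all nodes stay in their cubes. The first three groups use at most $2q+2+(3W+4qL)/d$ nodes, which is at most $n$ by (2).

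**The labeling.** The multiset $[z(\omega,u)]$ determines $u$ and $v$. Since $u\ne0$, it also determines $\omega=v/u$. By compactness, $\omega$ is a continuous function of this multiset. For $y=(y_1,\dots,y_r)\in Q_{\kappa_1}\times\dots\times Q_{\kappa_r}$, define
$$f\big(y,[z(\omega,u)]\big)=\operatorname{clip}\Big(\omega''_\kappa+\eta^{-1}\langle y_1-p_{\kappa_1},\,\omega'_{\kappa_1}\rangle\,\mathbf 1\Big), \tag{6}$$
where $\mathbf 1=(1,\dots,1)$ and clip truncates each coordinate to $[-1,1]$. Extend $f$ by Tietze's theorem to a map $K^r\times\mathcal M\to[-1,1]^c$. Let $F$ be the labeling given by Eq. 1.

For fixed $y$, the right side of Eq. 6 is odd in $\omega$. At a tuple of probes it equals $\operatorname{clip}(\omega''_\kappa\pm\|\omega'_{\kappa_1}\|_2^2\,\mathbf 1)$, and both signs occur. Some coordinate of $\omega$ is $\pm1$, and every $k\le q$ occurs as $\kappa_1$ because $q\ge r$. Hence, for every $(\omega,u)$, some tuple of probes has a score equal to $\pm1$.

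**The collision.** Fix any block of widths $(L,W)$. As multisets, $z=z(\omega,u)$ and $\bar z=z(-\omega,-u)$ differ only in their $u$-nodes. So the message sums of a probe at position $y$ in the two inputs differ by
$$\Delta(y,u)=\sum_j\big[\phi(y,x_j(u))-\phi(y,x_j(-u))\big], \tag{7}$$
which is odd in $u$. The global vectors differ by $\Gamma(\omega,u)=g(z)-g(\bar z)$, and $\Gamma(-\omega,-u)=-\Gamma(\omega,u)$. We obtain the following functions and parities.

| Function | Coordinates | In $\omega$ | In $u$ |
|---|---|---|---|
| $\Gamma(\omega,u)+\Gamma(\omega,-u)$ | $W$ | odd | even |
| $\Gamma(\omega,u)-\Gamma(\omega,-u)$ | $W$ | even | odd |
| $\Delta(p_k+\eta\omega'_k,u)+\Delta(p_k-\eta\omega'_k,u)$, for $k\le q$ | $qL$ | even | odd |
| $\Delta(p_k+\eta\omega'_k,u)-\Delta(p_k-\eta\omega'_k,u)$, for $k\le q$ | $qL$ | odd | odd |

The last three rows have $D$ coordinates in total, so Fact 3 gives a common zero. At this zero, $g(z)=g(\bar z)$, and every probe position has the same message sum in both inputs. The block therefore gives the same output for corresponding tuples of probes in $z$ and $\bar z$. For one such tuple, a target score is $1$ in one input and $-1$ in the other. This proves (b).

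Finally we prove (c). Take $q=\lfloor(n-2)d/(4(2L+d))\rfloor$. The hypothesis gives $q\ge r$ and $n\ge6$. Hence $q\ge t/24$ and $(q)_r\ge(q/r)^r$. By (b),
$$W^*(L)\ \ge\ \min\{(n-2)d/6,\ \ dq+c\,(q)_r\},$$
which is the required lower bound.

For the upper bound, we always have $W^*(L)\le2nd+1$. This suffices when $L<4d+6$, since then $dt\ge nd/11$. When $L\ge4d+6$, apply (a) with $R=\lfloor L/2\rfloor-d-1\ge(L+d)/5$. This gives $J\le5t$, as required. ∎

**Extension to other aggregators and to edge features.** The proof of (b) uses only the continuity of $g$. It therefore still holds if an arbitrarily deep network computes the global vector. It also holds if messages are combined by a coordinatewise maximum, with $\Delta$ defined as a difference of two maxima. Attention over neighbors is covered after adding one message coordinate per head for the normalizer, as in the appendix of Herzig et al.

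Edge features that are continuous functions of their two endpoints can be absorbed into $\phi$ and $\rho$, so all of Theorem 1 applies to them. For independent edge features, (b) applies by holding them constant, but we do not claim (a).

**Implications of Theorem 1.** First, the saving depends on passing the message sums to the read-out. If $\rho$ ignores them, the rows involving $\Delta$ can be dropped, and (b) holds with $L$ replaced by $0$ in (2). For $n\ge6$, the read-out $\rho(z_k,g)$ thus needs $W=\Theta(nd)$, however wide the messages are and even for one score per node.

Second, a universal block does not need a summary of the whole input. In our construction, $g$ stores the labels of a few tuples, and which tuples these are varies with the input.

Third, assuming distinct node features does not avoid the lower bound. Such inputs are dense, so the supremum of the error over them is unchanged.

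Finally, the theorem concerns only the widths of the two sums. The components can be replaced by multilayer perceptrons, by uniform approximation on compact sets. We do not bound the size of those networks or their numerical precision.

## 4 Related Work

The nested sums, and the idea of using a hash to write the input into them, come from Herzig et al. (2018). Their theorem gives exact representation with independent edge features, and places no continuity requirement on the components. Combinations of local messages with a global state also appear in Gilmer et al. (2017) and Battaglia et al. (2018).

**Widths of set networks.** For Deep Sets (Zaheer et al., 2017) on scalars, Wagstaff et al. (2022) showed that width $n$ is necessary and sufficient, and raised the corresponding question for models with interactions. For vectors, Fact 1 and the related results of Tabaghi & Wang (2023) give widths of about $2nd$.

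The closest lower bounds are those of Syed et al. (2026). They prove $d(n-1)$ for Deep Sets and order $(nd)^{1/k}$ for $k$-ary Janossy pooling, which is a single sum over $k$-tuples. From them we take the scheme of comparing antipodal inputs while other nodes select what is tested. Their models have one scalar output and no nonlinearity between sums. We know of no earlier sublinear upper bound, or lower bound growing with $n$, for the width of the block in Definition 2.

**Other resources.** Transformers of fixed width are universal in $L^p$ when their depth is unbounded (Yun et al., 2020). Loukas (2020) and Bhattacharyya (2026) derive lower bounds from communication complexity at finite precision. Our bounds concern one block and allow exact real arithmetic.

**Superposition and interpolation.** Using several shifted grids, so that one of them avoids a given point, goes back to Kolmogorov (1957) and Ostrand (1965). In Step 1 the shifts depend on the receiving node, which lets us bound the number of nodes that fail together. Step 4 is a version of the general-position construction of $k$-regular maps. The antipodal pairs of probes come from the lower bound for such maps by Boltyanskii et al. (1960). Polynomial multiplication is the classical example of a nonsingular bilinear map.

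## 5 Evaluating the Bounds

We now compare the widths needed for three kinds of output: a score for the whole scene, entity labels, and relation labels. The comparison is asymptotic in $n$, and we report no experiments.

### 5.1 Scene-Level Scores

A single invariant score is the case $r=0$, $c=1$, with output $\rho(g)$. Here the gradual trade-off of Theorem 1 is replaced by an abrupt drop.

**Theorem 2.** *Let $r=0$, $c=1$, $n\ge2$ and $H=\lceil\log_2n\rceil$. If $L\ge2d+2$, then $W^*(L)=1$. If $d\ge2$ and $L\le d-1$, then*
$$W^*(L)\ \ge\ \frac{n}{8H}-(H+2)\,d .$$

The first statement follows from Step 3, since $W=0$ allows only constant outputs. The second is proved in the supplementary material.

### 5.2 Entity and Relation Labels

Let $B_r$ be the least $B$ such that $(B,B)$ is universal for arity $r$.

**Corollary 1.** *Fix $d,c,r\ge1$. Put $C_1=d+c$, and $C_r=c$ for $r\ge2$. As $n\to\infty$,*
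$$(1-o(1))\,\big(C_r(nd/4)^r\big)^{\frac1{r+1}}\ \le\ B_r\ \le\ (1+o(1))\,\big(C_r(2nd)^r\big)^{\frac1{r+1}} .$$

**Proof.** Let $L=W=B$ be of order $n^{r/(r+1)}$. In Theorem 1(a), take $R=\lfloor B/2\rfloor-d-1$. Then $J=(2+o(1))nd/B$ tends to infinity, and the condition on $W$ becomes $B\ge(1+o(1))C_r(2nd/B)^r$.

In Theorem 1(b), the largest $q$ allowed by the second inequality of (2) is $(1-o(1))nd/(4B)$. The first inequality then becomes $B<(1+o(1))C_r(nd/(4B))^r$. Solving both conditions for $B$ and using monotonicity gives the result. ∎

| Output | Read-out | Lower bound | Upper bound |
|---|---|---|---|
| One score | $\rho(g)$ | $d$ | $2d+2$ |
| Entities | $\rho(z_k,g)$ | $nd/6$ | $2nd$ |
| Entities | $\rho(z_k,s_k,g)$ | $\frac12\sqrt{nd(d+c)}$ | $\sqrt{2nd(d+c)}$ |
| Relations | $\rho(z_k,z_l,s_k,s_l,g)$ | $c^{1/3}(nd/4)^{2/3}$ | $c^{1/3}(2nd)^{2/3}$ |

*Table 1: The least universal value of $\max\{L,W\}$ for fixed $d,c$ and large $n$, up to factors $1+o(1)$. The upper bound in the second row is Fact 1. The bounds in the last two rows differ by factors of $2\sqrt2$ and $4$.*

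## 6 Conclusion

We determined, up to constant factors, how message width and global width can be exchanged in one continuous permutation-invariant block on node features. Messages of width $L$ can leave about $nd/L$ nodes uninformed, and the global vector must supply the labels of their tuples. Relations need more width than entities because those nodes form quadratically many pairs.

Three questions remain open. The constants in Corollary 1 are not determined. Theorem 2 does not cover $d\le L\le2d+1$. It is also unknown whether widths of the same order can be achieved with components of controlled size and precision, for targets that are themselves easy to compute.

## References

Amir, T., Gortler, S. J., Avni, I., Ravina, R., and Dym, N. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In *NeurIPS*, 2023.

Battaglia, P. W., et al. Relational inductive biases, deep learning, and graph networks. arXiv:1806.01261, 2018.

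Bhattacharyya, D. The cost of symmetry: Universality and hardness for permutation-invariant neural networks. arXiv:2612.30403, 2026.

Blagojević, P. V. M., Cohen, F. R., Crabb, M. C., Lück, W., and Ziegler, G. M. *Equivariant Cohomology of Configuration Spaces Mod 2: The State of the Art*. Springer, 2021. arXiv:2004.12350.

Blagojević, P. V. M. and Ziegler, G. M. Convex equipartitions via equivariant obstruction theory. *Israel Journal of Mathematics*, 200, 2014.

Boltyanskii, V. G., Ryshkov, S. S., and Shashkin, Yu. A. On $k$-regular imbeddings and their application to the theory of approximation of functions. *Uspekhi Mat. Nauk*, 15, 1960.

Dym, N. and Gortler, S. J. Low-dimensional invariant embeddings for universal geometric learning. *Foundations of Computational Mathematics*, 25, 2025.

Fadell, E. and Husseini, S. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory and Dynamical Systems*, 8, 1988.

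Gilmer, J., Schoenholz, S. S., Riley, P. F., Vinyals, O., and Dahl, G. E. Neural message passing for quantum chemistry. In *ICML*, 2017.

Herzig, R., Raboh, M., Chechik, G., Berant, J., and Globerson, A. Mapping images to scene graphs with permutation-invariant structured prediction. In *NeurIPS*, 2018.

Hưng, N. H. V. The mod 2 equivariant cohomology algebras of configuration spaces. *Pacific Journal of Mathematics*, 143, 1990.

Kolmogorov, A. N. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 114, 1957.

Loukas, A. What graph neural networks cannot learn: Depth vs width. In *ICLR*, 2020.

Milnor, J. and Stasheff, J. *Characteristic Classes*. Princeton University Press, 1974.

Ostrand, P. A. Dimension of metric spaces and Hilbert's problem 13. *Bulletin of the AMS*, 71, 1965.

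Syed, A., Nambiar, A., and Siegel, J. W. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

Tabaghi, P. and Wang, Y. Universal representation of permutation-invariant functions on vectors and tensors. arXiv:2310.13829, 2023.

Wagstaff, E., Fuchs, F. B., Engelcke, M., Osborne, M. A., and Posner, I. Universal approximation of functions on sets. *JMLR*, 23, 2022.

Yun, C., Bhojanapalli, S., Rawat, A. S., Reddi, S. J., and Kumar, S. Are transformers universal approximators of sequence-to-sequence functions? In *ICLR*, 2020.

Zaheer, M., Kottur, S., Ravanbakhsh, S., Póczos, B., Salakhutdinov, R., and Smola, A. Deep sets. In *NeurIPS*, 2017.

## 7 Supplementary Material

### 7.1 Theorem 2: Proof of the Lower Bound

We use one further published result. Let $k\ge2$ be a power of two and let $d\ge2$. Over the space of unordered configurations of $k$ distinct points in $\mathbb R^d$, let $\xi$ be the rank-$k$ bundle whose fiber consists of the real functions on the $k$ points. Then
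$$w_{k-1}(\xi)^{d-1}\ne0 \tag{8}$$
in mod 2 cohomology (Hưng, 1990; see Blagojević et al., 2021, for a corrected treatment). The ordered configuration space deformation retracts, equivariantly for the symmetric group $\mathfrak S_k$, onto a finite complex $E$ (Blagojević & Ziegler, 2014). Hence (8) holds over the compact space $E/\mathfrak S_k$. Also $w_k(\xi)=0$, since the constant function $1$ is a nowhere vanishing section.

We may assume $L=d-1$. Put $p=\lfloor n/(8dH)\rfloor$. If $p=0$, the claimed bound is negative. Otherwise, let $k$ be the power of two with $2pL<k\le4pL$. We show that $(L,W)$ is not universal if
$$W+(H+1)L\le pd-1. \tag{9}$$
This gives $W^*(L)\ge pd-(H+1)L\ge n/(8H)-(H+2)d$.

**The inputs.** Store $u\in\mathbb S^{pd-1}$ on $p$ nodes $x_1(u),\dots,x_p(u)$, as in the proof of Theorem 1(b). Take $H$ further disjoint cubes, and scale a copy of $E$ into the interior of each.

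Cube $h$ has parameters $e^h\in E$ and $v^h=(v^h_1,\dots,v^h_k)\in\mathbb S^{kd-1}$. They define points $y^\pm_{h,j}=e^h_j\pm\eta v^h_j$. Choose $\eta$ so small that these points stay in their cube and points with different $j$ never coincide. The cube holds $2k$ nodes, placed according to a bit $b_h$:

- If $b_h=0$, there are two nodes at each $y^+_{h,j}$.
- If $b_h=1$, there is one node at each $y^+_{h,j}$ and one at each $y^-_{h,j}$.

This uses $p+2kH\le8pdH\le n$ nodes. Put any remaining nodes at a fixed point $o$ outside all the cubes. Denote the input by $z(u,b)$, suppressing the parameters $e^h$ and $v^h$.

**The score.** If $b_h=0$, all multiplicities in cube $h$ are even. If $b_h=1$, some multiplicity is $1$, because $v^h\ne0$. Different bit strings therefore give disjoint compact sets of multisets, and $u$ is a continuous function on each of them.

Since $pd\le2^H$, there is a surjection $\iota:\{0,1\}^H\to\{1,\dots,pd\}$. Set $f([z(u,b)])=u_{\iota(b)}$, and extend $f$ continuously to $\mathcal M$.

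**The equations.** Fix a block. Define $\Delta$ by Eq. 7, and put
$$\Theta_h(x)=\sum_{j\le k}\big[\phi(x,y^+_{h,j})-\phi(x,y^-_{h,j})\big].$$
We seek parameters such that:

1. $g(z(u,\mathbf 1))-g(z(-u,\mathbf 1))=0$ and $\Delta(o,u)=0$;
2. $\Delta(y^+_{h,j},u)\pm\Delta(y^-_{h,j},u)=0$ for all $h,j$ and both signs;
3. $\Theta_h(x_i(u))\pm\Theta_h(x_i(-u))=0$ for all $h,i$ and both signs.

Suppose they hold. By the equations on $\Delta$, every node other than the $u$-nodes contributes equally to $g(z(u,b))$ and $g(z(-u,b))$, for every $b$. By the equations on $\Theta_h$, the message sums of the $u$-nodes do not depend on $b$. Thus $g(z(u,b))-g(z(-u,b))$ is independent of $b$, and the first equation makes it zero. Choose $b$ with $|u_{\iota(b)}|=1$. The two inputs then have the same output but targets $1$ and $-1$, so the error is at least $1$.

**Existence of a solution.** Let $P=(E\times\mathbb S^{kd-1})/(\mathfrak S_k\times\{\pm1\})$, where $\mathfrak S_k$ permutes the $e_j$ and $v_j$ together and $-1$ negates $v$. This is the projective bundle of $\xi^{\oplus d}$. Let $\zeta$ be its tautological line bundle, with class $\tau$. By the projective bundle theorem, $H^*(P;\mathbb F_2)$ is free over $H^*(E/\mathfrak S_k;\mathbb F_2)$ with basis $1,\tau,\dots,\tau^{kd-1}$.

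Let $\chi$ be the tautological line bundle over $\mathbb{RP}^{pd-1}$, with class $a$. Track how the left sides of the equations change under $u\mapsto-u$, under $v^h\mapsto-v^h$, and under permutations of $j$. They form a section over $\mathbb{RP}^{pd-1}\times P^H$ of
$$\chi^{\oplus(W+L)}\ \oplus\ \bigoplus_{h=1}^H\Big[(\xi_h\otimes\chi)^{\oplus L}\oplus(\xi_h\otimes\chi\otimes\zeta_h)^{\oplus L}\oplus\zeta_h^{\oplus pL}\oplus(\chi\otimes\zeta_h)^{\oplus pL}\Big].$$
With $\Pi_h(X)=\sum_{i=0}^kw_i(\xi_h)X^{k-i}$, the top Stiefel–Whitney class of this bundle is
$$a^{W+L}\prod_{h=1}^H\Pi_h(a)^L\,\Pi_h(a+\tau_h)^L\,\tau_h^{pL}\,(a+\tau_h)^{pL}.$$

Because $w_k(\xi_h)=0$, the lowest term of $\Pi_h(a)$ is $w_{k-1}(\xi_h)\,a$. The coefficient of $a^{W+(H+1)L}$ is therefore
$$\prod_{h=1}^H w_{k-1}(\xi_h)^{d-1}\,\Pi_h(\tau_h)^L\,\tau_h^{2pL}.$$
Each factor is a polynomial in $\tau_h$ of degree $kL+2pL<kd$, and its leading coefficient is nonzero by (8). Each factor is thus nonzero, and so is their product, by the Künneth theorem. By (9), $a^{W+(H+1)L}\ne0$ as well. Hence the top class is nonzero, and the section has a zero. ∎
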